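# Tilted Poissonization and the redundancy of envelope classes up to a universal constant

Claude

*Autonomous unpublished manuscript*

***Abstract*—An envelope class consists of the distributions whose probabilities lie below a given summable sequence. Acharya, Jafarpour, Orlitsky and Suresh bounded its worst-case redundancy by sums of single-letter Poisson redundancies, with a gap that depends on the envelope and can be linear in the block length. We give a tilted single-letter formula that is within a universal additive constant of the redundancy, for every envelope and every block length, under both fixed-length and Poisson sampling. For flat envelopes on large alphabets, the formula reveals two phase transitions in the logarithmic term.**

## I. Introduction

A universal code must perform well for every distribution in a class $\mathcal P$ over a set $\mathcal A$. Identifying codes with distributions $Q$, the cost of not knowing the source is the worst-case redundancy
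$$\hat R(\mathcal P)=\inf_Q\sup_{P\in\mathcal P}\sup_{a\in\mathcal A}\log\frac{P(a)}{Q(a)}.$$
Logarithms are natural throughout. By Shtarkov's theorem [3], $\hat R(\mathcal P)=\log S(\mathcal P)$, where $S(\mathcal P)=\sum_a\sup_{P\in\mathcal P}P(a)$.

Write $\mathcal P^n$ for the class of length-$n$ *i.i.d.* distributions with marginal in $\mathcal P$. When $\mathcal P$ contains all distributions on $k$ symbols, the redundancy is understood for all relative sizes of $k$ and $n$ [4], [5]. Its leading term is $\frac{k-1}2\log\frac nk$ for $k=o(n)$ and $n\log\frac kn$ for $n=o(k)$.

On infinite alphabets the class must be restricted. Boucheron, Garivier and Gassiat [6] introduced *envelope classes*, in which each probability has a prescribed upper bound. Acharya, Jafarpour, Orlitsky and Suresh [1], [2] found a single-letter approximation to their redundancy. Its error depends on the envelope, and it can be as large as the redundancy itself when the envelope scales with $n$.

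We determine the redundancy up to a constant that depends on neither the envelope nor $n$. The formula uses a tilted form of the Poisson model, which we describe first.

## II. Poisson model

Let $\mathrm{poi}(x,m)=e^{-x}x^m/m!$. Under Poisson sampling the length of the sequence is a $\mathrm{poi}(n)$ variable, and the resulting class is denoted $\mathcal P^{\mathrm{poi}(n)}$.

In both sampling models the Shtarkov sum may be taken over *types* $m=(m_1,m_2,\dots)$, the vectors of multiplicities. Put $|m|=\sum_i m_i$. A type has probability $w(m)\prod_i p_i^{m_i}/m_i!$, where $w(m)=n!\,\mathbf 1\{|m|=n\}$ for fixed length and $w(m)=e^{-n}n^{|m|}$ for Poisson sampling.

*Definition 1:* An *envelope* is a finite or infinite positive sequence $f$ with $1\le\sum_i f_i<\infty$. Its class $\mathcal P_f$ consists of the distributions with $p_i\le f_i$ for all $i$.

Define
$$h_\lambda(m)=\max_{0\le x\le\lambda}\mathrm{poi}(x,m),\qquad Z(\lambda,z)=\sum_{m\ge0}z^mh_\lambda(m).$$
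The maximum is attained at $x=\min(m,\lambda)$, and $\log Z(\lambda,1)$ is the redundancy of the Poisson distributions with mean at most $\lambda$. Tilting the maximized Poisson likelihood by $z^m$ is an idea of Yang and Barron [7]. We also tune a multiplier $t$ for the constraint $\sum_i p_i=1$.

For $t,z>0$ put $\lambda_i=tf_i$. Let $M=(M_i)$ have independent coordinates with $\Pr(M_i=m)=z^mh_{\lambda_i}(m)/Z(\lambda_i,z)$, and set
$$X_i=\min(M_i,\lambda_i),\qquad N=\sum_iM_i,\qquad W=\sum_iX_i.$$
For fixed length, choose the unique $z=z(t)$ with $\mathbb EN=n$. For Poisson sampling, choose $z(t)=n/t$. In both models let
$$\psi(t)=t-n+n\log\frac n{tz(t)}+\sum_i\log Z(tf_i,z(t)),\qquad\psi^*=\inf_{t>0}\psi(t).$$

### A. Properties of the tilted model

Relaxing the constraint $\sum_ip_i=1$ leads to
$$G_t(m)=\max_{0\le p\le f}e^{t(1-\sum p_i)}\prod_i\frac{p_i^{m_i}}{m_i!}=e^tt^{-|m|}\prod_ih_{\lambda_i}(m_i).$$
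The maximum likelihood of the type $m$ is $w(m)G_t(m)e^{-\Delta(m)}$, where $\Delta\ge0$ is given by
$$e^{-\Delta(m)}=\max\Big\{\prod_i\frac{\mathrm{poi}(x_i,m_i)}{h_{\lambda_i}(m_i)}:\ 0\le x_i\le\lambda_i,\ \sum_ix_i=t\Big\}.\tag{1}$$
Let $\iota=n!\,e^nn^{-n}\mathbf 1\{N=n\}$ for fixed length, and $\iota=1$ for Poisson sampling.

*Lemma 2:* In both models:

1) With $\nu=tz(t)$,
$$\Pr(M=m)=e^{-\psi(t)-n}n^n\nu^{|m|-n}G_t(m).\tag{2}$$
Hence $w(m)G_t(m)=e^{\psi(t)}\iota(m)\Pr(M=m)$, and the Shtarkov sum equals $e^{\psi(t)}\mathbb E[\iota e^{-\Delta}]$ for every $t$.

2) The function $\psi$ is convex and continuously differentiable. Moreover $t\psi'(t)=t-\mathbb EW$, which tends to infinity with $t$.

## III. Related work and new results

General bounds for envelope classes appear in [6] and [7]. First-order asymptotics are given in [8] for exponential envelopes and in [9] for slowly varying ones. The closest result to ours is the main theorem of [1], proved in full in [2]:
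$$\sum_{i\ge l_f}\log Z(nf_i,1)\le\hat R(\mathcal P_f^{\mathrm{poi}(n)})\le\sum_{i\ge1}\log Z(nf_i,1),\tag{3}$$
where $l_f$ is the least $l$ with $\sum_{i\ge l}f_i<1$. The gap is $O(l_f\log n)$, and passing to fixed length loses more. In our notation the upper bound is $\psi(n)$.

We minimize over $t$ and subtract a correction.

*Definition 3:* At $(t,z(t))$, let
$$K(\eta)=\sum_i\mathbb E\big[M_i;\ M_i\le(1+\eta)\lambda_i\big],\qquad r=\inf\{u\ge1:K(1/u)\le u^2\}.$$
For fixed length, let $\rho^2=\operatorname{Var}(N)/n$ and $\omega^2=\min_a\operatorname{Var}(W-aN)$. For Poisson sampling, let $\rho=1$ and $\omega^2=\operatorname{Var}W$. Put
$$\gamma(t)=\log\rho+\frac12\log\Big(1+\frac{\omega^2}{r^2}\Big).$$

By independence, these quantities are computed from sums of single-letter terms. Informally, $r$ is the amount by which $W$ can be lowered at a bounded cost in log-likelihood.

*Theorem 4:* There is a universal constant $C$ with the following property. Let $f$ be any envelope, let $n\ge1$, and let $\hat R$ be either $\hat R(\mathcal P_f^n)$ or $\hat R(\mathcal P_f^{\mathrm{poi}(n)})$. If $t_0$ minimizes the corresponding $\psi$, or equivalently solves $\mathbb EW=t$, then
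$$\big|\hat R-\psi(t_0)+\gamma(t_0)\big|\le C.$$
If $\psi$ has no minimizer, then $|\hat R-\psi^*|\le C$.

The envelope needs no monotonicity or regularity, and it may depend on $n$. We do not compute a numerical value of $C$. Dropping the correction still gives a bound that is uniform in $f$.

*Corollary 5:* For every envelope and every $n$,
$$\psi^*-\tfrac12\log n-C\le\hat R(\mathcal P_f^n)\le\psi^*+C.$$

As an application, consider the *flat envelope* $f_i=a/k$ on $k$ symbols, where $a>1$. When $n$ is proportional to $k$, the two sides of (3) differ by order $n$.

*Theorem 6:* Fix $a>1$ and $\tau=n/k$, and let
$$\phi=\inf_{\lambda,z>0}\Big[\frac\lambda a-\tau+\tau\log\frac{a\tau}{\lambda z}+\log Z(\lambda,z)\Big].$$
As $k\to\infty$, the flat envelope has $\hat R(\mathcal P_f^n)=k\phi-\frac12\log k+O_{a,\tau}(1)$ if
$$\log\frac a{a-1}<\tau<\frac{a-1+e}{ae}\log\Big(1+\frac e{a-1}\Big),$$
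and $\hat R(\mathcal P_f^n)=k\phi+O_{a,\tau}(1)$ otherwise.

Thus both ends of Corollary 5 are attained up to constants.

## IV. Proofs

By Lemma 2 we need a local limit estimate for $(N,W)$. It must hold even when a few symbols dominate and no Gaussian approximation is valid. Subsections B and C prepare this estimate, D and E prove its two sides, and F deduces Theorem 4.

The letters $c,C$ and the relations $\lesssim,\gtrsim,\asymp$ involve only positive universal constants. "Large" means above a suitable universal constant. Write $\mu_i=\mathbb EM_i$, $\sigma_i^2=\operatorname{Var}M_i$, $\sigma^2=\operatorname{Var}N$ and $\theta=\log z$. For a set $A$ of symbols, $N_A,W_A,\mu_A,\sigma_A^2$ denote the sums over $A$. Let $D_\ell=\operatorname{diag}(1,\ell^2)$ and $\|y\|_\Gamma^2=y^{\mathsf T}\Gamma^{-1}y$.

Suppose $V=\sum_i V_i$, where $V_i$ and $M_i-V_i$ are nondecreasing functions of $M_i$. The regression coefficient of $V$ on $N$ then lies in $[0,1]$. Expanding the determinant gives, for $\sigma,\ell\ge1$,
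$$\det(\operatorname{Cov}(N,V)+D_\ell)\asymp\sigma^2\big(\ell^2+\min_a\operatorname{Var}(V-aN)\big).\tag{4}$$

Besides the Berry–Esseen theorem, we use three known results.

**(T1)** Log-concavity on the integers is preserved by independent sums. A log-concave $U$ with variance $v$ has $\max_j\Pr(U=j)\asymp1/s$, where $s=\sqrt{1+v}$ [10, Thm. 1.1, Cor. 4.3]. Since the ratios of successive probabilities decrease, this has the standard consequences
$$s^{-1}\min\{\Pr(U\le j),\Pr(U\ge j)\}\lesssim\Pr(U=j)\lesssim s^{-1}e^{-c|j-\mathbb EU|/s}$$
and $\mathbb E|U-\mathbb EU|^3\lesssim vs$. Also, $U$ conditioned on any interval has variance $\lesssim s^2$.

**(T2)** (Miroshnikov–Rogozin [11].) If the $U_i$ are independent and integer-valued, with largest atoms $a_i$, then every atom of $\sum_i U_i$ is $\lesssim(\sum_i(1-a_i)/a_i^2)^{-1/2}$.

**(T3)** (Feige [12].) If the $U_i\ge0$ are independent with means at most $u$, where $u>0$, then $\Pr(\sum_i U_i<\sum_i\mathbb EU_i+u)\ge1/13$.

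### A. Proof of Lemma 2

Part 1 follows by substitution.

For part 2, put $u=\log(tz)$. Then $z^mh_{tf_i}(m)=\max_{p\le f_i}e^{um-tp}p^m/m!$ is log-convex in $(t,u)$. So the expression defining $\psi$, with $z$ left free, is convex in $(t,u)$. Its partial derivatives are $1-\mathbb EW/t$ and $\mathbb EN-n$. We obtain $\psi$ either by fixing $u$ or by minimizing over $u$, which gives convexity and the derivative.

Finally, choose $p\le f$ with $\sum p_i=1/2$. Since $Z(tf_i,z)\ge e^{(z-1)tp_i}$, the function $\psi(t)-t/2$ is bounded below. Hence $t\psi'(t)\to\infty$. ∎

### B. Single symbols

In this subsection we drop the index $i$, and $\pi$ denotes the law of $M$.

*Lemma 7:* For all $\lambda,z>0$:

1) $\mu\le\sigma^2\lesssim\mu(1+\mu)$, $\pi(0)\ge e^{-\mu}$, and $\mathbb E[Me^{cM/(1+\mu)}]\lesssim\mu$. The ratio $g(m)=(m+1)\pi(m+1)/\pi(m)$ is nondecreasing and at most $z\lambda$. If $\mu\lesssim1$, then $g(0)\asymp\mu$.

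2) Every interval of length $u$ has probability $\lesssim(\frac{1+u}{1+\sigma})^{1/3}$, and $\Pr(M\le u)\lesssim(\frac{1+u}{1+\mu})^{1/3}$. If $\sigma$ is large, then $\pi(m)\gtrsim1/\sigma$ for $|m-\mu|\le c\sigma$.

3) There is a variable $J\ge M$ such that, for every interval $I$, the law of $M$ given $J$ and $M\in I$ is log-concave with variance $v\lesssim1+\sigma^2$. Moreover:

- If $j,j+1\in I$, then $\mathbb E[v;M\in I]\gtrsim\min(\pi(j),\pi(j+1))$.
- If $\sigma$ is large and $\pi(I)\gtrsim1$, then $\mathbb E[v;M\in I]\gtrsim\sigma^2$.
- For $I=[0,\infty)$ we always have $\mathbb Ev\gtrsim\sigma^2$. If also $\sigma$ is large, then $v\le c\sigma^2$ implies $J\le\mu-c\sigma$.

*Proof:* The sequence $m!\,\pi(m)\propto\max_{x\le\lambda}e^{-x}(zx)^m$ is log-convex, so $g$ is nondecreasing, and $g\le z\lambda$. We have $\mathbb Eg(M)=\mu$, and hence $\mathbb EM(M-1)=\mathbb EMg(M)\ge\mu^2$. Thus $\sigma^2\ge\mu$. Integrating this inequality in $\theta$ from $-\infty$ gives $\mu\ge\log Z=-\log\pi(0)$.

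Let $h(m)=m^me^{-m}/m!$. It is decreasing and $\asymp(1+m)^{-1/2}$. Then $\pi\propto hq$ for the log-concave probability distribution
$$q(m)\propto\exp\big(\theta m-(m\log\tfrac m\lambda-m+\lambda)\mathbf 1\{m>\lambda\}\big).$$
Let $\mu_q$ and $\sigma_q^2$ be its mean and variance. By (T1), $\sigma_q\lesssim1+\mu_q$, and $q(m)\lesssim1/(1+\mu_q)$ for $m\le\mu_q/2$. With Jensen's inequality, this gives $\mathbb E_qh\asymp(1+\mu_q)^{-1/2}$, so
$$\frac{\pi(m)}{q(m)}\asymp\sqrt{\frac{1+\mu_q}{1+m}}.$$
The powers $3/2$ and $-2$ of this ratio have bounded $q$-expectation. By Hölder's inequality, every set $E$ satisfies
$$\pi(E)\lesssim q(E)^{1/3},\qquad q(E)\lesssim\pi(E)^{2/3}.\tag{5}$$
So $\pi$ has exponential tails about $\mu_q$ at scale $1+\sigma_q$, and it satisfies the first two bounds of part 2 with $\sigma_q,\mu_q$ in place of $\sigma,\mu$. It follows that $1+\sigma\asymp1+\sigma_q$ and $1+\mu\asymp1+\mu_q$.

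If $q(1)/q(0)>1/2$, then $\mu\ge g(0)\gtrsim1$, and these tails give the rest of part 1. Otherwise it follows from $\pi(m)\le(q(1)/q(0))^m=(eg(0))^m$ and $g(0)\le\mu$.

For large $\sigma$ the fourth central moment is $\lesssim\sigma^4$. Hence the events $M\le\mu-c\sigma$ and $M\ge\mu+c\sigma$ each have probability $\gtrsim1$. By (5) the same holds under $q$, and (T1) completes part 2.

For part 3, let $\Pr(M=m,J=j)\propto q(m)(h(j)-h(j+1))$ for $m\le j$. The conditional law is $q$ restricted to $I\cap[0,J]$, so $v\lesssim1+\sigma^2$. Each value $k>j$ of $J$ contributes at least $\frac12\min_{m\in\{j,j+1\}}\Pr(M=m,J=k)$ to $\mathbb E[v;M\in I]$. Summing over $k$ proves the first item.

Comparing largest atoms by (T1) and using (5),
$$\pi(I\cap[0,J])\lesssim\Big(\frac{1+v}{1+\sigma^2}\Big)^{1/6}.$$
If $\sigma$ is large and $v\le c\sigma^2$, this places $M$ in an initial segment of $I$ of small probability, which proves the second item. For $I=[0,\infty)$ it also forces $J\le\mu-c\sigma$. For bounded $\sigma$, the bound $\mathbb Ev\gtrsim\sigma^2$ follows from the first item with $j=0$. ∎

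Call a symbol *light* if $\lambda<1$ and *heavy* otherwise. A heavy symbol is *free* if $\theta\le\lambda^{-1/2}$ and *tight* otherwise. The three blocks of symbols are denoted $L,F,T$; the last two are finite. Define the *noise* $\xi=\xi(M)$ to be $(M-\lambda)_+$ for free symbols, $(\lambda-M)_+$ for tight symbols, and $0$ for light symbols.

*Lemma 8:*

1) A free symbol has $\Pr(M\le\lambda)\gtrsim1$ and $\mathbb E[M;M\le\lambda]\gtrsim\mu$. For $0\le x\le1$,
$$\mathbb E[(\lambda+\xi^2)e^{x\xi}\mid M>\lambda]\lesssim\lambda e^{Cx^2\lambda}.$$

2) If $\lambda\ge1/2$ and $\theta\ge\lambda^{-1/2}/4$, then $\Pr(M\ge\lambda)\gtrsim1$, $\pi\gtrsim\mathrm{poi}(z\lambda,\cdot)$, $\mu\asymp\sigma^2\asymp z\lambda$, and $\max\pi\le\min(1-c,C/\sigma)$.

3) For a tight symbol and integers $k\ge0$ and $\lfloor\lambda\rfloor\le m\le\lambda e^{\theta/2}$,
$$\Pr(M\le m-k)\lesssim e^{-\theta k/4}\Pr(m/2\le M\le m).$$

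4) For a heavy symbol, the interval $I=\{\xi=0\}$ has $\pi(I)\gtrsim1$ and $\mathbb E[v;M\in I]\gtrsim\sigma^2$. If $\sigma$ is large and $|m-\mu|\le c\sigma$, then $\xi(m)\le\mathbb E\xi$.

*Proof:* Suppose first that $\theta\sqrt\lambda\in[1/4,1]$. Then $q$ varies by a bounded factor within distance $1+\sqrt\lambda$ of $\lambda$, and decays exponentially at that scale. By (5), both sides of $\lambda$ have $\pi$-probability $\gtrsim1$. Since $M$ increases stochastically with $\theta$, the first claims of parts 1 and 2 follow.

The second claim of part 1 follows from Lemma 7(2) for large $\mu$, and from $\pi(1)\gtrsim\mu$ otherwise. Given $M>\lambda$, the law of $M$ is a conditioned $\mathrm{poi}(z\lambda)$. It is stochastically largest at $\theta=\lambda^{-1/2}$, where $z\lambda\le\lambda+2\sqrt\lambda$ and the conditioning event has probability $\gtrsim1$. Cauchy–Schwarz and the Poisson moments give the third claim.

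Under the hypotheses of part 2, the slope of $\log q$ on $[0,\lambda e^{\theta/2}]$ lies in $[\theta/2,\theta]$. Take $m$ in the range of part 3. The ratio $h(m-k)/h(m)$ is bounded for $k\le m/2$. For $k>m/2$ it is $\lesssim\sqrt m$, while $\theta k\gtrsim\sqrt m$. Hence
$$e^{-\theta k}\pi(m)\le\pi(m-k)\lesssim e^{-\theta k/4}\pi(m),\qquad0\le k\le m.\tag{6}$$
Summing (6), with $1/\theta\lesssim\sqrt\lambda$, gives part 3.

The ratio $\pi(m)/\mathrm{poi}(z\lambda,m)$ is constant for $m\ge\lambda$ and is no smaller for $m<\lambda$. This constant is $\asymp1$, since both laws give $[\lambda,\infty)$ probability $\gtrsim1$. The bound $g\le z\lambda$ and Lemma 7(1)–(2) now give $\mu\asymp\sigma^2\asymp z\lambda$. The bound on $\max\pi$ follows from (6) and $\pi(\lfloor\lambda\rfloor)\lesssim\pi(\lfloor\lambda\rfloor+1)$.

The variance bound in part 4 is Lemma 7(3). For bounded $\sigma$, use $j=0$ for a free symbol and $j=\lceil\lambda\rceil$ for a tight one. For a free symbol, $\xi(m)\le\mathbb E\xi$ whenever $m\le\lambda+\mathbb E\xi=\mu+\mathbb E(\lambda-M)_+$. By part 1 and Lemma 7(2), $\mathbb E(\lambda-M)_+\gtrsim\sigma$ when $\sigma$ is large. The tight case is symmetric. ∎

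### C. Sums of symbols

*Lemma 9:* Take independent symbols with arbitrary parameters $(\lambda_i,z_i)$ and total variance $\sigma^2<\infty$. If $u\ge1$ and $|j-\mathbb EN|\le c\sigma$, then $\Pr(|N-j|\le u)\lesssim u/\sigma$.

*Proof:* Given all the $J_i$, the sum $N$ is log-concave, with mean $m=\sum m_i$ and variance $v=\sum v_i$. By (T1) the conditional probability is $\lesssim u/(1+\sqrt v+|m-j|)$. Summing over dyadic $a$, it suffices to prove
$$\Pr(\sqrt v+|m-j|\le a)\lesssim(a/\sigma)^{3/2},\qquad1\le a\le c\sigma.$$

Let $A=\{i:\sigma_i\le Ca\}$. For $i\in A$ we have $v_i\lesssim a^2$ and $\mathbb Ev_i\gtrsim\sigma_i^2$, so
$$\Pr(v\le a^2)\le e\,\mathbb Ee^{-v/a^2}\lesssim e^{-c\sigma_A^2/a^2}.$$
This suffices if $\sigma_A^2\ge\sigma^{1/2}a^{3/2}$.

Otherwise $\sum_{i\notin A}\sigma_i\ge\sigma/2$. On $\{v\le a^2\}$, Lemma 7(3) gives $m_i\le\mu_i-c\sigma_i$ for every $i\notin A$. Then $|m-j|\le a$ requires $\sum_{A}m_i-\mu_A\gtrsim\sigma$. By Chebyshev's inequality this has probability $\lesssim\sigma_A^2/\sigma^2\le(a/\sigma)^{3/2}$. ∎

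A *light law* has probabilities proportional to $w_mx^m/m!$, where $w_0,w_1\asymp1$ and $w_m=1$ for $m\ge2$. It comes with $X=\lambda\mathbf 1\{M\ge1\}$ for some $\lambda\in[0,1]$. A light symbol has such a law, with $x=z\lambda$.

*Lemma 10:* For independent light laws, let $Y_L=(N_L,W_L)$ have covariance $\Gamma_L$. Let $j$ be an integer and $w$ a real number.

1) We have $\mu_i\asymp\sigma_i^2\asymp x_i$. For $\ell\ge1$,
$$\Pr(N_L=j,\ |W_L-w|\le\ell)\lesssim\frac\ell{\sqrt{\det(\Gamma_L+D_\ell)}},\qquad\Pr(|W_L-w|\le\ell)\lesssim\frac\ell{\sqrt{\operatorname{Var}W_L+\ell^2}}.$$

2) The quadratic form $\Gamma_L+D_1$ changes by a bounded factor if the weights $w_0,w_1$ do. The same holds under a tilt by $e^{y\cdot Y_L}$ with $|y_1|\le1/(2+2\sigma_L)$ and $|y_2|\le1$.

3) For every $d$ there is $\ell_0$ such that, if $\sigma_L\ge\ell_0$ and $\|(j,w)-\mathbb EY_L\|_{\Gamma_L+D_1}\le d$, then
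$$\Pr(N_L=j,\ |W_L-w|\le\ell_0)\ge c_d\det(\Gamma_L+D_1)^{-1/2}.$$

*Proof:* For one symbol and $|\alpha|\le\pi$, $|\beta|\le1$, put
$$V=\alpha M+\beta X=(\alpha+\lambda\beta)\mathbf 1\{M\ge1\}+\alpha(M-1)_+,$$
$$Q=\min(x,e^{-x})(\alpha+\lambda\beta)^2+\min(x,x^2)\alpha^2.$$
The Poisson moments give $\operatorname{Var}V\lesssim Q$ and
$$\mathbb E|V-\mathbb EV|^3\lesssim(|\alpha|+|\beta|)Q+Q^{3/2}.\tag{7}$$

We claim that $|\mathbb Ee^{\mathrm iV}|\le e^{-cQ}$. It suffices to treat each term of $Q$ separately. The atoms at $0$ and $1$ give the first term. For bounded $x$, the atoms at $1$ and $2$ give the second. For large $x$ with $x\alpha^2\le1$, use $1-|\mathbb Ee^{\mathrm iV}|^2=\mathbb E(1-\cos(V-V'))$, where $V'$ is an independent copy. With probability $\gtrsim1$, the counts $M,M'$ are positive and differ by between $\sqrt x/2$ and $\sqrt x$. For large $x$ with $x\alpha^2>1$, use $|\mathbb Ee^{\mathrm iV}|\le e^{-x(1-\cos\alpha)}+O(xe^{-x})$. This proves the claim, and letting $(\alpha,\beta)\to0$ shows that $\operatorname{Var}V\asymp Q$.

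Fix a kernel $k(u)\asymp1/(1+u^2)$ whose Fourier transform is supported in $[-1,1]$. A sum of two shifted Fejér kernels will do. Fourier inversion, as in Esseen's concentration inequality, gives
$$\mathbb E\big[k\big(\tfrac{W_L-w}\ell\big);N_L=j\big]\lesssim\ell\iint_{|\alpha|\le\pi,\ |\beta|\le1/\ell}e^{-c\sum Q_i}\,d\alpha\,d\beta\lesssim\frac\ell{\sqrt{\det(\Gamma_L+D_\ell)}}.\tag{8}$$
The same argument with $\alpha=0$ completes part 1.

The tilt in part 2 replaces $x_i$ by $x_ie^{y_1}$. The only coefficients of $Q_i$ that can change by an unbounded factor are the $e^{-x_i}$ with $x_i>1+\sigma_L$. There are $O(\sigma_L)$ of these, so their sum is $O(1)$ both before and after the tilt. This proves part 2.

For part 3, compare the left side of (8) with its Gaussian counterpart: the Gaussian density of $N_L$ at $j$ times the conditional Gaussian expectation of $k$. By (4) and the hypothesis on $(j,w)$, the counterpart is at least $c_d\,\ell\det(\Gamma_L+D_\ell)^{-1/2}$.

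We show that the difference is $o(\ell\det(\Gamma_L+D_\ell)^{-1/2})$, uniformly as $\min(\ell,\sigma_L)\to\infty$. In coordinates where $\Gamma_L+D_\ell$ is the identity, both Fourier integrands are dominated by a fixed Gaussian function. On bounded sets, $\sum Q_i$ is bounded and $\alpha,\beta\to0$. By (7), the symbols with $Q_i\le\delta$ contribute an error $O(\sqrt\delta+|\alpha|+|\beta|)$ to the characteristic function. The other symbols are bounded in number and have $x_i\to\infty$, so their $V_i$ are asymptotically normal. Letting $\delta\to0$ proves the assertion.

Now fix $\ell$ large enough. By part 1, the region $|W_L-w|>u\ell$ contributes $O(1/u)$ times the right side of (8). Taking $u$ large proves part 3. ∎

### D. The upper bound

In this subsection and the next, $\mathbb EN=n$ is a positive integer and $\omega^2=\min_a\operatorname{Var}(W-aN)$. We allow one extra *dummy* symbol, with $\lambda=0$ and a Poisson multiplicity. It is light and does not affect $W$ or $r$.

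Put $W^\circ=N_F+W_L$, $\Xi=\sum_i\xi_i$ and $(\omega^\circ)^2=\min_a\operatorname{Var}(W^\circ-aN)$. Then
$$W-\mathbb EW=(W^\circ-\mathbb EW^\circ)+(\mathbb E\Xi-\Xi).\tag{9}$$
For $\varepsilon>-1$ define
$$B_i(\varepsilon)=\max_{0\le x\le\lambda_i}\Big[\log\frac{\mathrm{poi}(x,M_i)}{\mathrm{poi}(X_i,M_i)}-\varepsilon(x-X_i)\Big]\ge0,$$
with $B_i=0$ for the dummy symbol. By the definition of $G_t$,
$$G_{(1+\varepsilon)t}/G_t=\exp\Big(\varepsilon(t-W)+\sum_iB_i(\varepsilon)\Big).\tag{10}$$
Let $U$ be the minimum of (10) over $|\varepsilon|\le1/2$. Every $wG_s$ bounds the maximum likelihood, so $e^{-\Delta}\le U$.

The maximizer in $B_i$ is $x^*=\min(\lambda_i,M_i/(1+\varepsilon))$, and $B_i\le|\varepsilon||x^*-X_i|$. Hence, for $|\varepsilon|\le1/2$,
$$B_i\le\min\big\{2\varepsilon^2M_i,\ |\varepsilon|\big((1+|\varepsilon|)\lambda_i-M_i\big)_+\big\}.\tag{11}$$

*Lemma 11:* If $T$ is nonempty, then $\theta\gtrsim1/r$. In all cases, for $|\varepsilon|\le c/r$,
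$$\sum_i\mathbb E\big[(B_i+\varepsilon^2\xi_i^2)e^{3B_i+3|\varepsilon|\xi_i}\big]\lesssim\varepsilon^2r^2.$$

*Proof:* Let $K_i^-$ be the terms of $K(1/(2r))$, so that $\sum K_i^-\le4r^2$. If $i$ is tight and $\theta\le1/(4r)$, then Lemma 8(2) gives
$$K_i^-\ge\mathbb E[M_i;M_i\le z\lambda_i]\gtrsim\lambda_i>\theta^{-2}.$$
This proves the first claim. For the second, we show that the $i$th term is $\lesssim\varepsilon^2K_i^-$.

For a light symbol this follows from (11), since $B_i\ne0$ requires $M_i=1\le(1+|\varepsilon|)\lambda_i$.

For a free symbol, (11) and Lemma 8(1) bound the term by $C\varepsilon^2\mathbb E[M_ie^{C\varepsilon^2M_i}]$. Since $\mu_i\lesssim K_i^-\le4r^2$, Lemma 7(1) bounds this by $C\varepsilon^2\mu_i$.

For a tight symbol, put $m=\lfloor(1+|\varepsilon|)\lambda_i\rfloor$. Only $M_i\le m$ contributes. At $M_i=m-k$ we have $\xi_i\le k+1$ and $B_i\le\min(C\varepsilon^2\lambda_i,|\varepsilon|(k+1))$. Since $|\varepsilon|\le c\theta$ and $\theta^{-2}\le\lambda_i$, Lemma 8(3) bounds the term by $C\varepsilon^2\lambda_i\Pr(m/2\le M_i\le m)\lesssim\varepsilon^2K_i^-$. ∎

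The proof also shows that $\mu_F\lesssim r^2$. Light and tight symbols have $\sigma_i^2\asymp\mu_i$. Therefore
$$\sum_i\mathbb E\xi_i^2\lesssim r^2,\qquad|\omega-\omega^\circ|\lesssim r,\qquad n\le\sigma^2\lesssim n+r^4.\tag{12}$$

*Proposition 12:* If $|\mathbb EW-t|\lesssim1$, then $\mathbb E[U;N=n]\lesssim\dfrac r{\sigma(r+\omega)}$.

*Proof:* Take $\varepsilon=\pm c_1/r$, where $c_1$ is a small constant, and let
$$\Lambda=\exp\sum_i\big(B_i+\varepsilon(\xi_i-\mathbb E\xi_i)\big).$$
Jensen's inequality gives $\mathbb E\Lambda\ge1$. A second-order Taylor bound and Lemma 11 give $\mathbb E\Lambda^2\le e^{Cc_1^2}$. Let $\tilde{\mathbb E}$ be expectation under the product law with density $\Lambda/\mathbb E\Lambda$. By Cauchy–Schwarz, every statistic $V$ satisfies
$$|\tilde{\mathbb E}V-\mathbb EV|\le Cc_1\sqrt{\operatorname{Var}V}.\tag{13}$$
Choose the sign of $\varepsilon$ to match that of $W^\circ-\mathbb EW^\circ$. By (9) and (10), it suffices to bound, for each sign,
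$$\tilde{\mathbb E}\big[e^{-c_1|W^\circ-\mathbb EW^\circ|/r};\ N=n\big].\tag{14}$$
Under the new law, a light symbol changes only in $w_1$, by a bounded factor. A tight symbol has parameters $((1+\varepsilon)\lambda_i,\,z/(1+\varepsilon))$. A free symbol has parameters $((1+\varepsilon)\lambda_i,\,ze^\varepsilon/(1+\varepsilon))$.

*Light and tight symbols.* Let $e_0=(1,0)^{\mathsf T}$, $e_1=(1,1)^{\mathsf T}$, $Y=(N_L+N_T,W_L)$ and $\Gamma=\Gamma_L+\sigma_T^2e_0e_0^{\mathsf T}+D_r$. Then
$$\det\Gamma=\det(\Gamma_L+D_r)+\sigma_T^2(\operatorname{Var}W_L+r^2).$$
We bound the new probability of $\{Y_1=j,|Y_2-w|\le r\}$ in two ways. First, condition on $N_T$ and apply Lemma 10(1). Second, condition on the light symbols, use (T2) and Lemma 8(2) to bound the atoms of $N_T$ by $C/\sigma_T$, and apply the marginal bound of Lemma 10(1). Together these give $Cr/\sqrt{\det\Gamma}$.

Now tilt further by $e^{y\cdot Y}$, where $y^{\mathsf T}\Gamma y\le c$. Lemma 10(2) applies to the light symbols. Tight symbols still satisfy the hypotheses of Lemma 8(2), because $|\varepsilon|$ and $|y_1|$ are small compared with both $\theta$ and $1$. So the same probability bound holds, and the covariance of $Y$ stays $\lesssim\Gamma$ along the tilt. In particular $\tilde{\mathbb E}e^{y\cdot(Y-\tilde{\mathbb E}Y)}\lesssim1$. Undoing this tilt, optimizing over $y$ and using (13), we get
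$$\widetilde\Pr(Y_1=j,\ |Y_2-w|\le r)\lesssim\frac r{\sqrt{\det\Gamma}}\,e^{-c\|(j,w)-\mathbb EY\|_\Gamma}.\tag{15}$$

*Free symbols.* Condition on $x=N_F-\mathbb EN_F$, and put $\kappa=\|e_1\|_\Gamma\le\sqrt2$. For an integer $k$, the event $\{N=n,|W^\circ-\mathbb EW^\circ-kr|\le r\}$ has the form in (15), with deviation $-xe_1+(0,kr)$. This deviation has norm at least $\kappa|x|-|k|$. Decrease $c$ in (15) below $c_1/2$ and sum over $k$. Then (14) is
$$\lesssim\frac r{\sqrt{\det\Gamma}}\,\tilde{\mathbb E}e^{-c\kappa|x|}.$$

We claim that the last expectation is $\lesssim1/(1+\kappa\sigma_F)$. This is trivial for bounded $\sigma_F$. For large $\sigma_F$, Lemma 9 gives $\Pr(|x|\le c\sigma_F)\le1/2$. If $c_1$ is small, (13) then shows that the new variance of $N_F$ is $\gtrsim\sigma_F^2$, while its mean moves by at most $Cc_1\sigma_F$. So Lemma 9 applies to the new law with $j=\mathbb EN_F$, which proves the claim.

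Finally, $(1+\kappa^2\sigma_F^2)\det\Gamma=\det(\operatorname{Cov}(N,W^\circ)+D_r)$. Now apply (4) and (12). ∎

### E. The lower bound

Let $K_i^+$ be the terms of $K(2/r)$. For $r>2$ their sum exceeds $r^2/4$. Call a set of symbols *rich* if its $K_i^+$ sum to $\gtrsim r^2$. The implied constant is $1/12$ for a block, so one of $L,F,T$ is rich. Whenever we split a set into boundedly many parts, we reduce the constant so that a rich set has a rich part.

Call a set $A$ *flexible* in an outcome if
$$\sum_{i\in A}M_i\mathbf 1\{M_i\le(1+C/r)\lambda_i\}\ge cr^2.$$
Flexibility will let us lower $W$ by $O(r)$ at bounded cost. We apply the next lemma with finitely many fixed pairs $(\delta,\eta)$, and take the weakest resulting constants $c,C,r_0$.

*Lemma 13:* Fix $\delta,\eta>0$. With constants depending on $\delta$ and $\eta$, the following hold for $r\ge r_0$.

1) If $K_i^+\ge\delta r^2$, then $\lambda_i,\mu_i\gtrsim r^2$ and $\theta\le C/r$.

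2) If $\sum_AK_i^+\ge\delta r^2$, then $A$ is flexible with probability at least $1-\eta$.

*Proof:* Let $u\ge4$ be fixed. Suppose $i$ is tight, $\lambda_i\ge r$ and $\theta\ge2u/r$. Apply Lemma 8(3) with $m=\lfloor(1+u/r)\lambda_i\rfloor$ and $m-k=\lfloor(1+2/r)\lambda_i\rfloor$. Here $\theta k\gtrsim u^2\lambda_i/r^2$ and $K_i^+\le3\lambda_i\Pr(M_i\le m-k)$. Using $e^x\ge x$,
$$\Pr\big(\lambda_i/2\le M_i\le(1+u/r)\lambda_i\big)\gtrsim u^2K_i^+/r^2,\tag{16}$$
with a constant independent of $u$.

In part 1, the bounds on $\lambda_i$ and $\mu_i$ are immediate. The bound on $\theta$ holds by definition for a free symbol. For a tight symbol, its failure would make the right side of (16) exceed $1$ for large $u$.

A symbol satisfying the conclusions of part 1 is flexible by itself with probability at least $1-\eta$. Indeed, Lemma 7(2) bounds its lower tail, and $g\le z\lambda_i$ shows that it is stochastically below $\mathrm{poi}(z\lambda_i)$.

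For part 2 we may therefore assume that all $K_i^+\le\delta'r^2$, with $\delta'$ as small as we wish. Let $A_2$ consist of the tight symbols of $A$ with $\lambda_i>\delta'r^2$, and let $A_1=A\setminus A_2$.

For $i\in A_1$, the variable $M_i\mathbf 1\{M_i\le(1+2/r)\lambda_i\}$ has mean $K_i^+$ and second moment $\lesssim\delta'r^2K_i^+$. For free symbols this uses Lemmas 7(1) and 8(1). So if $A_1$ carries half of the sum, Chebyshev's inequality suffices.

Suppose instead that $A_2$ carries half. If $\theta<2u/r$, any symbol of $A_2$ satisfies the conclusions of part 1. Otherwise the independent events in (16) have total probability $\gtrsim u^2\delta$. For large $u$, one of them occurs with probability at least $1-\eta$, and it makes $A$ flexible. ∎

Call a set $A$ *good* in an outcome if $0\le\mathbb E\Xi_A-\Xi_A\le Cr$ and, in case $A$ is rich and $r\ge r_0$, it is also flexible.

*Lemma 14:* There is $\sigma_0$ with the following property. Let $H\in\{F,T\}$ have $\sigma_H\ge\sigma_0$, and let $j$ be an integer with $|j-\mu_H|\le c\sigma_H$. Then $\Pr(N_H=j,\ H\text{ good})\gtrsim1/\sigma_H$.

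*Proof:* *Step 1: the noise.* Let $G\subseteq H$. The symbol of $G$ with the largest $\mathbb E\xi_i$ has $\xi_i=0$ with probability $\gtrsim1$. Applying (T3) to the others gives $\Pr(\Xi_G\le\mathbb E\Xi_G)\gtrsim1$. By (12) and Chebyshev's inequality, there is a universal $c_0>0$ with
$$\Pr(0\le\mathbb E\Xi_G-\Xi_G\le Cr)\ge c_0.\tag{17}$$

*Step 2: spread sets.* Call $G$ *spread* if $1+\sigma_i^2\le\delta\sigma_G^2$ for all $i\in G$, where $\delta$ is a small constant. We prove the conclusion for a spread $G$ and all $|j-\mu_G|\le\sigma_G$.

Split $G$ into two parts, each with at least a third of the variance. Let $A$ be the part with the larger sum of $K_i^+$. Condition on $M_i$ for $i\in A$, and on $(J_i,\xi_i)$ for $i\in G\setminus A$. This determines $\Xi_G$ and whether $A$ is flexible.

Conditionally, the $M_i$ are independent and log-concave, with variances $v_i\lesssim\delta\sigma_G^2$. By Lemma 8(4), $v=\sum v_i$ has mean $\asymp\sigma_G^2$, and its variance is $\lesssim\delta\sigma_G^4$. By (17), Lemma 13 and Chebyshev's inequality, the following hold together with probability at least $c_0/2$:

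- the conditioning guarantees that $G$ is good;
- $v\asymp\sigma_G^2$;
- the conditional mean of $N_G$ is within $C\sigma_G$ of $j$.

The constants here do not depend on $\delta$, and the conditional Berry–Esseen error is $O(\sqrt\delta)$. So for small $\delta$, both conditional tails at $j$ are $\gtrsim1$. By (T1), the conditional probability of $N_G=j$ is $\gtrsim1/\sigma_G$.

*Step 3: a dominant symbol.* If $H$ is not spread, some symbol, say symbol 1, has $\sigma_1^2\ge\delta\sigma_H^2/2$. Choose $\delta_1$ much smaller than $\delta$, and let
$$G=\{i\in H:\sigma_i^2<\delta\delta_1\sigma_H^2/2\}.$$
The set $H\setminus G$ has boundedly many symbols, all with large variance when $\sigma_0$ is large.

Let $c_2$ be a small constant, valid in Lemmas 7(2) and 8(4). For $i\in H\setminus G$, each value $m$ with $|m-\mu_i|\le c_2\sigma_i$ has probability $\gtrsim1/\sigma_i$. We check that such a value makes $\{i\}$ good. The noise condition follows from Lemma 8(4) and (12). If $\{i\}$ is rich and $r\ge r_0$, then $m\ge\mu_i/2\gtrsim r^2$. Also $m\le\lambda_i+\mathbb E\xi_i\le\lambda_i+C\sqrt{\lambda_i}$ for a free symbol, and $m\le z\lambda_i+C\sqrt{z\lambda_i}$ for a tight one. Lemma 13(1) then gives flexibility.

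With probability $\gtrsim1$, the set $G$ is good and $|N_G-\mu_G|\le c_2\sigma_1/3$. If $\sigma_G^2\le\delta_1\sigma_H^2$, this follows from (17), Lemma 13 and Chebyshev's inequality. Otherwise $G$ is spread, and we sum the result of Step 2 over $j$.

Require also that $|M_i-\mu_i|\le c_2\sigma_1/(3|H\setminus G|)$ and $|M_i-\mu_i|\le c_2\sigma_i$ for every $i\in H\setminus G$ other than 1. This has probability $\gtrsim1$. If $|j-\mu_H|\le c_2\sigma_1/3$, the value of $M_1$ that makes $N_H=j$ lies within $c_2\sigma_1$ of $\mu_1$. It has probability $\gtrsim1/\sigma_H$. ∎

*Lemma 15:* After enlarging $\ell_0$, Lemma 10(3) remains true with the added requirement that $L$ is good.

*Proof:* We may assume that $L$ is rich and $r\ge r_0$. Give symbol $i$ the share $\operatorname{tr}((\Gamma_L+D_1)^{-1}\operatorname{Cov}(M_i,X_i))$. The shares sum to at most 2. At most eight of them exceed $1/4$, and those symbols have $K_i^+\le3$. The other symbols can be divided greedily into at most nine groups, each of total share at most $1/2$.

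One such group $A$ is rich, and
$$\Gamma_{L\setminus A}+D_1\succeq\tfrac12(\Gamma_L+D_1).$$
With probability at least $1/2$, $A$ is flexible and $(N_A,W_A)$ is within $C$ of its mean in the norm $\|\cdot\|_{\Gamma_L+D_1}$. Condition on such an outcome, and apply Lemma 10(3) to $L\setminus A$. ∎

*Proposition 16:* There are constants $n_0,C_1,c_3$ such that the following holds for $n\ge n_0$ and $|y|\le c_3\omega^\circ$. Let $\mathcal E_y$ be the event that
$$|W^\circ-\mathbb EW^\circ-y|\le C_1,\qquad-C_1\le\mathbb E\Xi-\Xi\le C_1r,$$
and, if $r\ge r_0$, the alphabet is flexible. Then
$$\Pr(N=n,\ \mathcal E_y)\gtrsim\frac1{\sigma(1+\omega^\circ)}.$$

*Proof:* Put $\Gamma=\Gamma_L+D_1$ and $\Gamma^\circ=\Gamma+\sigma_F^2e_1e_1^{\mathsf T}+\sigma_T^2e_0e_0^{\mathsf T}$. By (4), $\det\Gamma^\circ\asymp\sigma^2(1+\omega^\circ)^2$ and $\|(0,y)\|_{\Gamma^\circ}\lesssim c_3$. Multiplying $(\Gamma^\circ)^{-1}(0,y)^{\mathsf T}$ by the three summands of $\Gamma^\circ$ gives a decomposition
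$$(0,y)^{\mathsf T}=y_L+x_F^0e_1+x_T^0e_0,\qquad\|y_L\|_\Gamma\lesssim c_3,\quad|x_H^0|\lesssim c_3\sigma_H.$$

For $H\in\{F,T\}$ we specify *allowed* values of $x_H=N_H-\mu_H$. If $\sigma_H\ge\sigma_0$, they are the values covered by Lemma 14, and we require $H$ to be good. Otherwise we require all counts in $H$ to vanish. This has probability at least $e^{-\sigma_0^2}$, and it leaves both $x_H$ and the noise deviation bounded. Such a block is not rich once $r_0$ is large. In either case, each allowed value has probability $\gtrsim1/(1+\sigma_H)$.

Suppose first that $\sigma_L$ is large. Consider the ellipse of pairs $(a,a')$ with
$$\frac{a^2}{1+\sigma_F^2}+\frac{a'^2}{1+\sigma_T^2}+\|ae_1+a'e_0\|_\Gamma^2\le c_3^2.$$
By Sylvester's determinant identity, its area is
$$\asymp(1+\sigma_F)(1+\sigma_T)\sqrt{\det\Gamma/\det\Gamma^\circ}.$$
Round $(x_F^0+a,x_T^0+a')$ to the nearest allowed pair. For small $c_3$ this moves each coordinate by $O(1)$, so the number of pairs obtained is at least a constant times the area.

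For each such pair, the light block must supply the deviation $(0,y)^{\mathsf T}-x_Fe_1-x_Te_0$. Its $\Gamma$-norm is bounded by a constant $d$ depending only on $\sigma_0$, and the required value $N_L=n-N_F-N_T$ is an integer. Lemma 15 supplies this deviation, up to $\ell_0$ in the second coordinate, with probability $\gtrsim(\det\Gamma)^{-1/2}$. Multiplying the three probabilities and summing over pairs gives $\gtrsim(\det\Gamma^\circ)^{-1/2}$.

Now suppose that $\sigma_L$ is below the threshold of Lemma 15 for this $d$. Require all light counts to vanish, which has probability $\gtrsim1$. Here $y_L=O(1)$, and $L$ is not rich for large $r_0$. Since $\sigma^2\ge n\ge n_0$, the heavy block of greater variance has variance as large as we need. Round $x_H^0$ for the other heavy block, and choose the remaining count so that $N=n$. The resulting deviation is within $O(1)$ of its $x_H^0$, so it is allowed. The probability is $\gtrsim(1+\sigma_F)^{-1}(1+\sigma_T)^{-1}\asymp(\det\Gamma^\circ)^{-1/2}$. ∎

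The constant $C_1$ does not depend on $r_0$, so we may still enlarge $r_0$.

### F. Proof of Theorem 4

*Step 1: both sampling models.* For fixed length with $n\ge n_0$, Stirling's formula turns Propositions 12 and 16 into
$$\mathbb E[\iota U]\lesssim e^{-\gamma(t)}\quad\text{if }|\mathbb EW-t|\lesssim1,\tag{18}$$
$$\mathbb E[\iota;\mathcal E_y]\gtrsim\frac1{\rho(1+\omega^\circ)}\quad\text{if }|y|\le c_3\omega^\circ.\tag{19}$$

For Poisson sampling, add a dummy symbol of mean $x$ such that $n'=\mathbb EN+x$ is an integer. Apply the propositions with $n'$ and let $x\to\infty$. The factor $\sqrt{2\pi x}\,\mathrm{poi}(x,n'-N)$ tends boundedly to 1, and the residual variances tend to $\operatorname{Var}W$ and $\operatorname{Var}W^\circ$. After halving $c_3$, we obtain (18) and (19) for every $n$, now with $(\omega^\circ)^2=\operatorname{Var}W^\circ$. In both models $|\omega-\omega^\circ|\lesssim r$ and $\gamma\ge0$.

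*Step 2: the cost of the constraint.* If $W\le t$, raise the coordinates $X_i$ within their bounds until they sum to $t$. By (1), $\Delta\le t-W$.

Suppose instead that $0<W-t\lesssim r$, that $r\ge r_0$, and that the outcome is flexible. The symbols with $M_i\le(1+C/r)\lambda_i$ have $X_i$ summing to some $X'\gtrsim r^2$. Multiply these $X_i$ by $1-x$, where $x=(W-t)/X'\lesssim1/r$. For large $r_0$ we have $x\le1/2$, and
$$\Delta\le X'\big[(1+C/r)(x+x^2)-x\big]\lesssim(W-t)/r\lesssim1.$$

*Step 3: an auxiliary point.* Put $C_2=C_1(1+r_0)$ and $b=\max(C_2,n_0)$. By Lemma 2 there is $t_1$ with $t_1-\mathbb EW=b$. Convexity gives
$$\psi^*\le\psi(t_1)\le\psi^*+t_1\psi'(t_1)=\psi^*+b.$$

We first dispose of fixed length with $n<n_0$. Here $\iota$ and $\gamma$ are bounded, the latter by Lemma 7(1). That lemma also gives
$$\Pr(N=n)\ge e^{-n}\Big(\sum_ig_i(0)\Big)^n\Big/n!\gtrsim1.$$
At $t_1$, the event $N=n$ implies $0\le t_1-W\le b+n$. Hence $\hat R=\psi^*+O(1)$, as required.

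In all other cases, let $t\in\{t_0,t_1\}$. Lemma 2 and (18) give $\hat R\le\psi(t)-\gamma(t)+O(1)$. By (9), on $\mathcal E_y$,
$$y-2C_1\le W-\mathbb EW\le y+C_1(1+r).\tag{20}$$
The matching lower bound follows from (19) and Step 2 in three cases.

- If $r\ge r_0$, sum over the disjoint events $\mathcal E_y$ with $y\in3C_1\mathbb Z\cap[0,\min(r,c_3\omega^\circ)]$. On each of them $\Delta\lesssim1$, and their total weight is $\gtrsim r/(\rho(r+\omega))$.
- If $r<r_0$ and $t=t_1$, take $y=0$. Then $-O(1)\le W-t\le0$.
- If $r<r_0$, $t=t_0$ and $c_3\omega^\circ\ge C_2$, take $y=-C_2$, with the same conclusion.

In particular, we always have
$$\hat R=\psi^*-\gamma(t_1)+O(1).\tag{21}$$

*Step 4: the remaining cases.* The theorem is now proved unless $t_0$ does not exist, or $r$ and $\omega^\circ$ are both bounded at $t_0$. In the latter case $\gamma(t_0)\lesssim1$ by (12). So by (21) it suffices to show that $\gamma(t_1)\lesssim1$.

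Suppose first that $t_0$ exists and $t_1\le2t_0$. On the event $\mathcal E_0$ defined at $t_0$ we have $|W-t_0|\lesssim1$. By (10), $G_s\gtrsim G_{t_0}$ on this event for all $s\le3t_0$. Using (19) at $t_0$ and (18) at $t_1$,
$$e^{\psi^*}\lesssim\sum_{m\in\mathcal E_0}w(m)G_{t_0}(m)\lesssim\sum_mw(m)\min_{|s-t_1|\le t_1/2}G_s(m)\lesssim e^{\psi^*-\gamma(t_1)}.$$
Hence $\gamma(t_1)\lesssim1$.

Otherwise $s=t_1/2$ satisfies $\psi(s)\le\psi(t_1)$. Take expectations at $t_1$. By (2) and the nonnegativity of relative entropy, $\mathbb E\log(G_s/G_{t_1})\le0$. So (10) gives
$$\sum_i\mathbb EB_i(-1/2)\le b/2.$$
Taking $x=\min(2M_i,\lambda_i)$ in the definition of $B_i$ shows that
$$B_i(-1/2)\ge(\log2-\tfrac12)\min\big(M_i,(\lambda_i-M_i)_+\big).$$
For a free symbol with large variance, the right side has mean $\gtrsim\sigma_i$, by Lemmas 7(2) and 8(1). So every free symbol has bounded variance. Thus $\sigma_i^2\lesssim\mu_i$ for all symbols, and $\rho\lesssim1$.

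By Lemma 2,
$$\mathbb E[\iota\,G_s/G_{t_1}]=e^{\psi(s)-\psi(t_1)}\,\mathbb E_s\iota\lesssim1,$$
where for fixed length we used Lemma 9 at $s$ and $\sigma^2\ge n$. On $\mathcal E_y$ with $y=c_3\omega^\circ$, (10) and (20) give $G_s/G_{t_1}\gtrsim e^{y/2}$. Then (19) yields $e^{c_3\omega^\circ/2}\lesssim1+\omega^\circ$. Therefore $\omega^\circ\lesssim1$, so $\omega\lesssim r$ and $\gamma(t_1)\lesssim1$. ∎

### G. Proof of Corollary 5

Since $K\le\mathbb EN=n$, we have $1\le r^2\le n$. Also
$$\omega^2\le\operatorname{Var}(N-W)=\sum_i\operatorname{Var}(M_i-\lambda_i)_+\lesssim n.$$
Indeed, free symbols contribute $O(r^2)$ by (12), and each other symbol contributes at most $\sigma_i^2\lesssim\mu_i$. By (12),
$$1\le e^{2\gamma}\lesssim\Big(1+\frac{r^4}n\Big)\frac n{r^2}\lesssim n.$$
Theorem 4 now gives the result. ∎

### H. Flat envelopes: Proof of Theorem 6

All symbols have the same law, with $\lambda=ta/k$, and $\psi^*=k\phi$. The equations $\mathbb EN=n$ and $\mathbb EW=t$ become
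$$\mathbb EM_1=\tau,\qquad\mathbb E\min(M_1,\lambda)=\lambda/a.$$
They do not involve $k$. If they have no solution, Theorem 4 gives $k\phi+O(1)$. Otherwise fix a solution, and let constants depend on $a$ and $\tau$. Then $\rho\asymp1$ and $\omega^2\asymp k$, because $\min(M_1,\lambda)$ is not an affine function of $M_1$.

If $\lambda\ge1$, then $K(0)\gtrsim k$, so $r^2\asymp k$ and $\gamma=O(1)$. If $\lambda<1$, then $K(\eta)=0$ for $\eta<1/\lambda-1$, so $r=O(1)$ and $\gamma=\frac12\log k+O(1)$.

It remains to find when a solution with $0<\lambda<1$ exists. In this range, with $x=z\lambda$, we have $Z=1+e^{-\lambda}(e^x-1)$. The equations reduce to
$$\tau=\frac x{a(1-e^{-x})},\qquad e^\lambda=(a-1)(e^x-1).$$
The condition $0<\lambda<1$ therefore reads $\log\frac a{a-1}<x<\log(1+\frac e{a-1})$. Since $\tau$ increases with $x$, this is the stated range. ∎
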